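# Stability-Based Multi-view PAC-Bayes Bounds from Isotropic Priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sun, Yu, Shawe-Taylor and Mao bounded the generalization error of stable multi-view algorithms by constructing a view-consistency prior and estimating its log-determinant from the sample. This paper shows that both steps can be removed. An isotropic prior and one application of the arithmetic-geometric mean inequality give a short proof, and the resulting bound is tighter on every sample than the one their derivation yields. The printed form of their theorem contains errors in its constants and is false for some parameter values. We prove the corrected theorem for all parameter values. We also prove the printed inequality in explicit ranges, one of which contains the setting of their experiments.

*Key words:* Multi-view Learning, PAC-Bayes Analysis, Stability, Isotropic Prior

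## 1. Introduction

Many objects have two descriptions, such as the sound and the picture of a video. A multi-view algorithm fits a predictor to each description and encourages the predictors to agree. It is natural to ask for a guarantee on the error of the combined classifier.

PAC-Bayes theory [1, 2] supplies such guarantees through the Kullback-Leibler (KL) divergence between a posterior and a prior. The prior must be independent of the sample, but it may depend on the data distribution [3, 4]. Rivasplata et al. [5] used this freedom to bring in algorithmic stability [6], by centering a Gaussian prior at the expected output of the algorithm.

Sun et al. [7] introduced Gaussian priors whose covariance encodes agreement between views. Sun, Yu, Shawe-Taylor and Mao [8] combined the two ideas in their main result, Theorem 7 of [8]. Because their prior covariance is unknown, their proof has to estimate a log-determinant from data. We know of no other proof of this result.

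Our starting point is that the errors being bounded depend on the posterior and not on the prior. We may therefore prove the same inequality with a different prior. The contributions are as follows.

- We give a three-step proof of the main theorem of [8], with its constants corrected, for all parameter values. It needs neither the view-consistency prior nor any estimation of a determinant.
- We show that the corrected bound is never smaller than a bound depending only on the stability coefficient, the dimension, the sample size and the confidence.
- We show by counterexamples that a correction is necessary, and we prove the printed inequality in three explicit parameter ranges.

Section 2 fixes notation and reviews earlier bounds. Section 3 contains the proof, Section 4 treats the printed constants, and Section 5 concludes.

## 2. Preliminary Work

We describe the setting and two classical tools, and then state the bound to be proved.

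### 2.1. Multi-view Learning and Stability

An example is $\mathbf z=(\mathbf x,y)$, where $\mathbf x=[\mathbf x_1^\top,\mathbf x_2^\top]^\top\in\mathbb R^n$ concatenates two views and $y\in\{-1,1\}$. Put $\tilde{\mathbf x}=[\mathbf x_1^\top,-\mathbf x_2^\top]^\top$ and $R=\sup\|\tilde{\mathbf x}\|<\infty$. The sample $\mathcal X=(\mathbf z^{(1)},\dots,\mathbf z^{(m)})$ is drawn from $\mathcal D^m$.

An algorithm is a measurable map $\mathcal X\mapsto\mathbf u(\mathcal X)\in\mathbb R^n$. Its stability coefficient is

$$
\beta_m=\sup\|\mathbf u(\mathcal X)-\mathbf u(\mathcal X')\|, \tag{1}
$$

where the supremum is over samples that differ in one example. Equivalently, $\beta_m$ measures the change of the score $\mathbf x\mapsto\mathbf u^\top\mathbf x$ in the supremum norm on the unit ball. This is the weight-vector stability of [5], which is the notion used in the derivation of [8] (see its Eq. (58)). We assume $\beta_m<\infty$. Any two outputs are then within $m\beta_m$ of each other, so $\mathbf u$ is bounded.

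For a weight vector $\mathbf w$, let $e_{\mathcal D}(\mathbf w)$ and $e_{\mathcal X}(\mathbf w)$ be the true and empirical 0-1 errors of $\operatorname{sign}(\mathbf w^\top\mathbf x)$. Their averages over $\mathbf w\sim Q$ are denoted by $E_{Q,\mathcal D}$ and $E_{Q,\mathcal X}$.

### 2.2. Basic Inequalities

Let $\mathrm{kl}(q\|p)=q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p}$. Define $\mathrm{KL}_+(q\|p)$ to be $\mathrm{kl}(q\|p)$ if $p>q$, and $0$ otherwise.

**Theorem 1** (Langford [2, Theorem 5.1]). *Fix a prior $P$ independent of the sample and $\delta\in(0,1]$. With probability at least $1-\delta$, every posterior $Q$ satisfies*

$$
m\,\mathrm{KL}_+(E_{Q,\mathcal X}\|E_{Q,\mathcal D})\le \mathrm{KL}(Q\|P)+\ln\frac{m+1}{\delta}. \tag{2}
$$

**Theorem 2** (McDiarmid [9]). *Let $g$ be a real function of $m$ independent variables that changes by at most $\beta$ when one variable is replaced. For $\delta\in(0,1]$, with probability at least $1-\delta$,*

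$$
g\le\mathbb E g+\beta\sqrt{\tfrac m2\ln\tfrac1\delta}.
$$

The original derivation uses both theorems as well. Appendix A recalls the short proof of the first.

### 2.3. The Stability-Based Multi-view Bound

Given $\sigma_1,\sigma_2>0$, write $a=\sigma_1^{-2}$ and $b=\sigma_2^{-2}$. In [8] the posterior is $Q=\mathcal N(\mathbf u,\mathbf I)$. The prior is Gaussian with mean $\mathbb E[\mathbf u]$ and precision matrix $a\mathbf I+b\,\mathbb E[\tilde{\mathbf x}\tilde{\mathbf x}^\top]$. Define

$$
\begin{gathered}
h_m=\frac1m\sum_{i=1}^m\det\!\big(a\mathbf I+b\,\tilde{\mathbf x}^{(i)}\tilde{\mathbf x}^{(i)\top}\big)^{1/n},\qquad c=(a+bR^2)^{1/n}-a,\\
\epsilon=\sqrt{\frac{\ln(3/\delta)}{2m}},\qquad s=m\beta_m^2\Big(1+\sqrt{\tfrac12\ln\tfrac3\delta}\Big)^2,\qquad L=\ln\frac{3(m+1)}\delta .
\end{gathered} \tag{3}
$$

As printed, Theorem 7 of [8] asserts that, with probability at least $1-\delta$,

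$$
m\,\mathrm{KL}_+(E_{Q,\mathcal X}\|E_{Q,\mathcal D})\le-\frac n2\ln[h_m-c\epsilon]_+ +R^2+(a+bR^2)s+n(a-1)+L. \tag{4}
$$

Here $[\cdot]_+=\max(\cdot,0)$ and $-\ln0=+\infty$.

Two corrections are needed. First, the KL divergence in [8, Eq. (25)] has an overall factor $\frac12$ and a factor $b$ on its trace term. In (4) the factor $b$ is lost, and the factor $\frac12$ survives only on the logarithm, although $n(a-1)$ can be negative. Second, [8, Eq. (52)] omits $n-1$ eigenvalues equal to $a$ from a determinant. The summands of $h_m$ in fact range over an interval of length

$$
c_*=a^{1-1/n}(a+bR^2)^{1/n}-a\ \ge 0. \tag{5}
$$

With these repairs, the derivation of [8] yields

$$
m\,\mathrm{KL}_+(E_{Q,\mathcal X}\|E_{Q,\mathcal D})\le-\frac n2\ln[h_m-c_*\epsilon]_+ +\frac{bR^2+(a+bR^2)s+n(a-1)}2+L. \tag{6}
$$

We call (4) the *printed bound* and (6) the *corrected bound*. The prior enters each of them only through the numbers $a$ and $b$.

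### 2.4. Related Generalization Bounds

The closest argument to ours is that of Rivasplata et al. [5], whose prior and posterior have the same isotropic covariance. We borrow their choice of center and their concentration argument, which we give in full with the usual Efron-Stein factor $\frac12$ in the variance. A similar concentration result appears earlier in Liu et al. [10]. The bound of [5] does not imply (6), because the coefficient of $s$ in (6) can be arbitrarily small.

Tuning the variance of a Gaussian prior is also a known device [11, 12]. What we add is the comparison showing that a tuned isotropic prior already gives the multi-view bound.

Goyal et al. [13] and Hennequin et al. [14] study multi-view majority votes with hierarchical priors. Nguyen-Cung and Nguyen [15] obtain sharp rates for the generalization gap of uniformly stable algorithms. These works concern inequalities of a different form from (6).

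## 3. Stability-Based Multi-view Bounds with Isotropic Priors

We prove a strengthening of (6) and then compare the two derivations.

### 3.1. The Bound and Its Proof

Define

$$
r=\beta_m\sqrt{\tfrac m2}\Big(1+\sqrt{\ln\tfrac2\delta}\Big),\qquad G(t)=-\frac n2\ln t+\frac{t r^2+n(t-1)}2\quad(t>0). \tag{7}
$$

Comparing term by term with (3) shows that $r^2\le s$.

**Theorem 3.** *Let the algorithm have stability coefficient $\beta_m$, and let $Q=\mathcal N(\mathbf u,\mathbf I)$. For any $\mathcal D$ and any $\delta\in(0,1]$, there is an event of probability at least $1-\delta$ on which, for all $t>0$,*

$$
m\,\mathrm{KL}_+(E_{Q,\mathcal X}\|E_{Q,\mathcal D})\le G(t)+\ln\frac{2(m+1)}\delta, \tag{8}
$$

*and, for all $\sigma_1,\sigma_2>0$,*

$$
m\,\mathrm{KL}_+(E_{Q,\mathcal X}\|E_{Q,\mathcal D})\le-\frac n2\ln h_m+\frac{bR^2+(a+bR^2/n)r^2+n(a-1)}2+\ln\frac{2(m+1)}\delta. \tag{9}
$$

*In particular, (6) holds on this event, even with $c_*\epsilon$ replaced by any nonnegative number.*

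*Proof.* **Step 1: the output is close to its mean.** The martingale differences

$$
\mathbf d_i=\mathbb E[\mathbf u\mid\mathbf z^{(1)},\dots,\mathbf z^{(i)}]-\mathbb E[\mathbf u\mid\mathbf z^{(1)},\dots,\mathbf z^{(i-1)}]
$$

are orthogonal in $L^2$ and sum to $\mathbf u-\mathbb E[\mathbf u]$. Obtain $\mathbf d_i'$ from $\mathbf d_i$ by redrawing $\mathbf z^{(i)}$. Given the first $i-1$ examples, $\mathbf d_i$ and $\mathbf d_i'$ are independent, identically distributed and centered. By (1) they are at most $\beta_m$ apart. Hence

$$
\mathbb E\|\mathbf u-\mathbb E[\mathbf u]\|^2=\sum_{i=1}^m\mathbb E\|\mathbf d_i\|^2=\frac12\sum_{i=1}^m\mathbb E\|\mathbf d_i-\mathbf d_i'\|^2\le\frac{m\beta_m^2}2 .
$$

Thus $\|\mathbf u-\mathbb E[\mathbf u]\|$ has mean at most $\beta_m\sqrt{m/2}$. It changes by at most $\beta_m$ when one example is replaced. By Theorem 2, with probability at least $1-\delta/2$,

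$$
\|\mathbf u-\mathbb E[\mathbf u]\|\le r. \tag{10}
$$

**Step 2: use an isotropic prior.** Let $P_t=\mathcal N(\mathbb E[\mathbf u],t^{-1}\mathbf I)$. On the event (10),

$$
\begin{aligned}
\mathrm{KL}(Q\|P_t)&=-\frac n2\ln t+\frac12\,\mathbb E_{\mathbf w\sim Q}\big[t\|\mathbf w-\mathbb E[\mathbf u]\|^2-\|\mathbf w-\mathbf u\|^2\big]\\
&=-\frac n2\ln t+\frac{t\|\mathbf u-\mathbb E[\mathbf u]\|^2+n(t-1)}2\ \le\ G(t).
\end{aligned}
$$

The function $G$ is minimized at $t_0=n/(n+r^2)$, which does not depend on the sample. Apply Theorem 1 to the single prior $P_{t_0}$ with failure probability $\delta/2$. A union bound with (10) gives (8) for $t=t_0$, and hence for every $t>0$.

**Step 3: bound the determinant by the trace.** For a positive definite matrix $M$, the arithmetic-geometric mean inequality for its eigenvalues reads $\det(M)^{1/n}\le\operatorname{tr}(M)/n$. Therefore every sample satisfies

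$$
h_m\le a+bR^2/n. \tag{11}
$$

Take $t=a+bR^2/n$ in (8). Then $n(t-1)=bR^2+n(a-1)$ and $-\ln t\le-\ln h_m$, which gives (9).

Finally, $r^2\le s$, and subtracting a nonnegative number from $h_m$ can only enlarge the right side of (9). This gives (6). □

### 3.2. Remarks on the Two Derivations

**Comparison of the proofs.** Both arguments use the PAC-Bayes theorem and the concentration of $\mathbf u$. The latter is quoted in [8] and proved in Step 1 here. The derivation in [8, Appendices A–C] also requires:

1. constructing the view-consistency prior and computing a KL divergence with a full covariance matrix;
2. the concavity of $\det^{1/n}$, which is Minkowski's determinant inequality, to apply Jensen's inequality to matrices;
3. a bounded-difference calculation for $h_m$ and a second use of McDiarmid's inequality, which adds a third failure event;
4. a spectral estimate for the quadratic term of the KL divergence.

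All four are replaced by the scalar function $G$ and the deterministic inequality (11).

**Comparison of the bounds.** The best case of (8) has complexity term

$$
G(t_0)=\frac n2\ln\Big(1+\frac{r^2}n\Big)\le\frac{r^2}2 .
$$

By Step 3, the resulting bound is at most the right side of (6) for every sample and every $\sigma_1,\sigma_2$. The view-consistency prior therefore brings no gain in (6). Agreement between views may still help by making the algorithm more stable or more accurate.

**The bound without view consistency.** Rescaling a weight vector by a positive number does not change its classifier. Applying (8) with $t=1$ to the algorithm $\mathbf u/\sigma$ thus gives the complexity term $r^2/(2\sigma^2)$ for the posterior $\mathcal N(\mathbf u,\sigma^2\mathbf I)$. This implies Theorem 8 of [8] as well.

## 4. The Bound with the Printed Constants

We first show that (4) cannot be proved without restrictions.

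**Proposition 1.** *Let $\sigma_1^2=\sigma_2^2=2$, $R=1$, $m=1000$, $\delta=0.05$, $n\ge100$ and $\beta_m\le0.01$. Then (4) fails on every sample.*

*Proof.* Here $a=b=c=\frac12$, $h_m\ge\frac12$, $\epsilon<0.05$, $s<0.6$ and $L<11.01$. The right side of (4) is therefore less than

$$
-\frac n2\ln0.475-\frac n2+12.61<-0.127\,n+12.61<0 .
$$

The left side is nonnegative. □

On the event of Theorem 3, the printed bound holds whenever its right side is at least that of (6). This covers everything that the original derivation gives about (4). The following corollary provides explicit conditions.

**Corollary 1.** *In the setting of Theorem 3, the printed bound (4) holds with probability at least $1-\delta$ in each of the following cases:*

*(i) $c\ge0$ and $(b-2)R^2+n(1-a)\le(a+bR^2)s$, as happens whenever $\sigma_1=1$ and $\sigma_2^2\ge\frac12$;*

*(ii) $\sigma_1\le1$, $\sigma_2^2\ge\frac12$ and $\delta\ge3e^{-2m}$;*

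*(iii) $\sigma_1\ge10$, $\sigma_2^2\ge\sigma_1^2/2$ and $\delta\ge0.05$.*

Each case amounts to one choice of $t$ in (8), and Appendix B gives the arithmetic. Case (iii) contains the values $\sigma_1=\sigma_2=100$ and $\delta=0.05$ used in the experiments of [8]. Appendix C shows that none of the three conditions in (ii) can simply be deleted. We do not claim that the corollary lists every parameter value at which (4) is true.

## 5. Conclusion

We have derived the stability-based multi-view PAC-Bayes bound from an isotropic prior and the inequality between determinant and trace. The proof covers the corrected bound for all parameter values, removes its estimation penalty, and divides the coefficient $bR^2$ in its stability term by the dimension. It also shows that a gain from view-consistency priors would require a sharper analysis than the one leading to (6). Letting the posterior covariance reflect the agreement between views is one possible route.

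## A. Proof of Theorem 1

This is the standard argument; see [1, 2, 16]. Put $\varphi(\mathbf w)=m\,\mathrm{kl}(e_{\mathcal X}(\mathbf w)\|e_{\mathcal D}(\mathbf w))$. For fixed $\mathbf w$, the number of training errors is binomial, so

$$
\mathbb E_{\mathcal X}\,e^{\varphi(\mathbf w)}\le\sum_{k=0}^m\binom mk\Big(\frac km\Big)^k\Big(1-\frac km\Big)^{m-k}\le m+1 .
$$

The last step holds because each summand is a binomial probability. By Fubini's theorem and Markov's inequality, $\mathbb E_Pe^\varphi\le(m+1)/\delta$ with probability at least $1-\delta$.

For any $Q$ with $\mathrm{KL}(Q\|P)<\infty$, the joint convexity of $\mathrm{kl}$ and the concavity of the logarithm give

$$
m\,\mathrm{KL}_+(E_{Q,\mathcal X}\|E_{Q,\mathcal D})\le\mathbb E_Q\varphi=\mathrm{KL}(Q\|P)+\mathbb E_Q\ln\frac{e^\varphi}{dQ/dP}\le\mathrm{KL}(Q\|P)+\ln\mathbb E_Pe^\varphi .
$$

This proves (2). □

## B. Derivation of Corollary 1

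We work on the event of Theorem 3.

**Case (i).** Since $c\ge0$, Theorem 3 gives (6) with $c$ in place of $c_*$. The second hypothesis is a rearrangement of

$$
\tfrac12\big(bR^2+(a+bR^2)s+n(a-1)\big)\le R^2+(a+bR^2)s+n(a-1),
$$

so (4) follows.

**Case (ii).** The hypotheses say that $a\ge1$, $b\le2$ and $\epsilon\le1$. Then $c\ge1-a$, so $-c\epsilon\le a-1$. Put $t=2a-1+bR^2/n$. By (11), $h_m-c\epsilon\le t$. Moreover,

$$
G(t)=-\frac n2\ln t+\frac{bR^2}2+\frac t2r^2+n(a-1).
$$

Since $b/2\le1$, $t/2\le a+bR^2$ and $r^2\le s$, inequality (8) implies (4).

**Case (iii).** Here $a\le0.01$ and $b\le2a$. Thus $c\ge a^{1/n}-a\ge0$, and (11) gives $h_m\le ae^{2R^2/n}$. The right side of (4) is therefore at least

$$
-\frac n2\ln a+as+n(a-1)+L. \tag{12}
$$

With $\ell=\ln(2/\delta)\le\ln40$, we have

$$
r=\frac{1+\sqrt\ell}{\sqrt2+\sqrt{\ell+\ln(3/2)}}\,\sqrt s .
$$

The fraction increases with $\ell$, because its numerator is smaller than its denominator and has the larger derivative. At $\ell=\ln40$ it is below $0.85$, so $r^2\le\frac8{11}s$.

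Take $t=\frac{11}4a$. Using $\ln\frac{11}4>1.01$ and $\frac38a<0.005$, we obtain

$$
G(t)=-\frac n2\ln a+\frac{11}8ar^2+n\Big(\frac{11}8a-\frac12-\frac12\ln\frac{11}4\Big)\le-\frac n2\ln a+as+n(a-1).
$$

Together with (8) and (12), this gives (4). □

## C. The Conditions in Corollary 1(ii)

Proposition 1 violates only the condition on $\sigma_1$. For the other two conditions, take inputs with $\|\tilde{\mathbf x}\|=1$ and a constant algorithm, so that $R=1$ and $s=0$.

**The condition on $\sigma_2$.** Fix $a=1$, $n$, $m$ and $\delta$ with $\epsilon<1$. Then $h_m=(1+b)^{1/n}$ and $c=h_m-1$, so $h_m-c\epsilon\ge(1-\epsilon)(1+b)^{1/n}$. The right side of (4) tends to $-\infty$ as $b\to\infty$.

**The condition on $\delta$.** Fix $a=2$, $b=1$, $m$ and $\delta=3e^{-72m}$, so that $\epsilon=6$. As $n\to\infty$, we have $h_m\to2$ and $c\to-1$. The right side of (4), divided by $n$, tends to $1-\frac12\ln8<0$.

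## References

[1] M. Seeger, PAC-Bayesian generalisation error bounds for Gaussian process classification, Journal of Machine Learning Research 3 (2002) 233–269.

[2] J. Langford, Tutorial on practical prediction theory for classification, Journal of Machine Learning Research 6 (2005) 273–306.

[3] O. Catoni, PAC-Bayesian supervised classification: The thermodynamics of statistical learning, arXiv:0712.0248 (2007).

[4] G. Lever, F. Laviolette, J. Shawe-Taylor, Tighter PAC-Bayes bounds through distribution-dependent priors, Theoretical Computer Science 473 (2013) 4–28.

[5] O. Rivasplata, E. Parrado-Hernández, J. Shawe-Taylor, S. Sun, C. Szepesvári, PAC-Bayes bounds for stable algorithms with instance-dependent priors, in: Advances in Neural Information Processing Systems, 2018, pp. 9214–9224.

[6] O. Bousquet, A. Elisseeff, Stability and generalization, Journal of Machine Learning Research 2 (2002) 499–526.

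[7] S. Sun, J. Shawe-Taylor, L. Mao, PAC-Bayes analysis of multi-view learning, Information Fusion 35 (2017) 117–131.

[8] S. Sun, M. Yu, J. Shawe-Taylor, L. Mao, Stability-based PAC-Bayes analysis for multi-view learning algorithms, Information Fusion (2022). Statements and equation numbers refer to the authors' manuscript, discovery.ucl.ac.uk/10153299.

[9] C. McDiarmid, On the method of bounded differences, in: Surveys in Combinatorics, Cambridge University Press, 1989, pp. 148–188.

[10] T. Liu, G. Lugosi, G. Neu, D. Tao, Algorithmic stability and hypothesis complexity, in: International Conference on Machine Learning, 2017, pp. 2159–2167.

[11] G. K. Dziugaite, D. M. Roy, Computing nonvacuous generalization bounds for deep (stochastic) neural networks with many more parameters than training data, arXiv:1703.11008 (2017).

[12] G. K. Dziugaite, K. Hsu, W. Gharbieh, G. Arpino, D. M. Roy, On the role of data in PAC-Bayes bounds, arXiv:2006.10929 (2020).

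[13] A. Goyal, E. Morvant, P. Germain, M.-R. Amini, PAC-Bayesian analysis for a two-step hierarchical multiview learning approach, in: ECML PKDD, 2017, pp. 205–221.

[14] M. Hennequin, A. Zitouni, K. Benabdeslem, H. Elghazel, Y. Gaci, Multi-view majority vote learning algorithms: Direct minimization of PAC-Bayesian bounds, arXiv:2411.06276 (2024).

[15] T. Nguyen-Cung, B. T. Nguyen, Algorithmic stability I: Concentration in Hilbert space, arXiv:2611.39677 (2026).

[16] P. Germain, A. Lacasse, F. Laviolette, M. Marchand, PAC-Bayesian learning of linear classifiers, in: International Conference on Machine Learning, 2009, pp. 353–360.
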